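# Online Survival Analysis without a Shared Baseline Hazard: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms based on the Cox proportional hazards (PH) model assume that all subjects share one baseline hazard and that censoring is uninformative. Frailty, seasonality and selective dropout violate these assumptions. We give every subject a hidden baseline hazard function and a hidden dropout mechanism, chosen by an adaptive adversary subject to moment conditions. In this model, partial-likelihood bandits can have linear regret, and the hazard ratio cannot be estimated faster than $T^{-1/3}$. We prove that the minimax regret is, up to logarithmic factors and truncation at $T$,

$$d\sqrt{T/p}\;+\;\rho^{1/3}d^{5/6}T^{2/3}\;+\;dD,$$

and that a polynomial-time algorithm attains it. Here $d$ is the dimension, $p$ the event rate, $D$ the delay, and $\rho\le1$ measures how much treatment can affect dropout. When $\rho=0$, adversarial baselines and informative censoring leave the $d\sqrt T$ rate intact. No eigenvalue condition or distributional assumption on the covariates is needed.

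**Keywords:** Survival Analysis · Contextual Bandits · Cox PH · Frailty · Informative Censoring · Minimax Regret

## 1 Introduction

Survival bandits assign treatments to arriving subjects while the event times of earlier subjects are still being observed. Xu, Lu and Song (2026) formulated this problem under the Cox PH model (Cox, 1972) with staggered entry. They combined the partial likelihood with epsilon-greedy (EG), upper confidence bound (UCB) and Thompson sampling (TS) exploration, and stated a $\tilde O(d\sqrt T)$ regret bound under linear growth of the information matrix.

The partial likelihood compares subjects who entered at different times. The comparison is valid only if they share a baseline hazard. Take the motivating example of Xu et al., a drug against seasonal allergy. The risk of an episode depends on the pollen count and on unrecorded sensitivity, and sensitive patients may leave the study sooner on one drug than on another. Xu et al. also ran simulations with random multipliers on the baseline, and found their algorithms stable. This raises a question: what regret is achievable if only the *effect of treatment* follows the Cox model?

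There are three obstacles. First, randomization does not cancel the baseline. Frail subjects leave the higher-hazard arm sooner, so the arms stop being comparable. Second, dropout that depends on frailty is informative. Third, the events that largely escape both distortions are the earliest ones, and there are too few of them to estimate $\beta$ at the parametric rate.

Our contributions are as follows.

**A polynomial-time algorithm for adversarial baselines and dropout.** We randomize a subject between two actions and use the outcome only if the event occurs before a cutoff. The bias from frailty is then proportional to the cutoff and to the difference between the two actions. We use a long cutoff for actions predicted to be similar and a short one otherwise. Theorem 1 gives a finite-sample confidence ellipsoid, and Theorem 2 gives the regret bound in the abstract.

**A matching lower bound.** Theorem 3 shows that all three terms are necessary, including the exponents of $\rho$, $d$ and $T$ in the dropout term.

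**Failure of the standard route.** Partial-likelihood EG, UCB and TS can have linear regret under the i.i.d. three-point frailty simulated by Xu et al. (Proposition 1). No other estimator restores a root-$T$ confidence interval for $\beta$ in our model (Proposition 2).

## 2 Related Work

**Survival Bandits and Staggered Entry.** Sellke and Siegmund (1983) and Luo, Xu and Ying (2013) developed asymptotic theory for the Cox score under staggered entry, the latter with response-dependent allocation. Wu and Wager (2022) proposed partial-likelihood TS, and Xu et al. (2026) studied the contextual problem. These works use a shared baseline. Cui and Papanicolaou (2026) use Kaplan–Meier indices for finitely many arms with i.i.d. records and independent censoring.

**Offline Survival Analysis with Hidden Heterogeneity.** Omitted heterogeneity biases the Cox estimator even in randomized trials (Gail et al., 1984; Struthers and Kalbfleisch, 1986; Post et al., 2024). General dependent censoring destroys identification (Tsiatis, 1975). The use of short durations to remove frailty comes from the mixed PH literature (Elbers and Ridder, 1982; Honoré, 1990; Horowitz, 1999; Ridder and Woutersen, 2003), where slower-than-parametric rates are also known (Ishwaran, 1996). Regressing the assigned treatment on covariates among subjects who fail is the case-only method for rare events (Vittinghoff and Bauer, 2006). We use both ideas. Those works concern estimation from i.i.d. samples.

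**Bandits with Confounding or Misspecification.** Semiparametric bandits allow an adversarial *additive* baseline, which randomization cancels exactly (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025). Ours is a random function inside a nonlinear link. Model-free methods such as EXP4 (Auer et al., 2002) need exponential time for linear policies, and would mistake treatment-induced dropout for survival. Closest in technique, Liu et al. (2025) tolerate errors of $O(d^{-1/2})$ times the suboptimality gap on a fixed action set. Enforcing that accuracy with a short cutoff would discard all but a $d^{-1/2}$ fraction of the events. Our two-cutoff design avoids this loss.

We also build on online Newton updates (Hazan et al., 2007; Zhang et al., 2016), self-normalized bounds (Abbasi-Yadkori et al., 2011), uncertainty weighting (He et al., 2022), and inverse-gap exploration with optimal design (Abe and Long, 1999; Zhu et al., 2022).

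## 3 Cox PH Model with Subject-Specific Baselines

Subjects $t=1,\dots,T$ enter at calendar times $\tau_1\le\tau_2\le\cdots$. Subject $t$ comes with a set $\mathcal X_t\subset\mathbb R^d$ of at most $K$ feature vectors, one per action. The learner picks $X_t\in\mathcal X_t$.

The subject also carries a hidden nondecreasing, right-continuous function $\Lambda_t\ge0$ and hidden potential censoring times $C_t(x)$, $x\in\mathcal X_t$. With $\xi_t$ a unit exponential variable, the event time is

$$Y_t=\inf\{s:\Lambda_t(s)e^{X_t^\top\beta}\ge\xi_t\}.$$

The subject's survival function is therefore $S_t(s\mid x)=\exp\{-\Lambda_t(s)e^{x^\top\beta}\}$. The learner observes the failure or censoring at calendar time $\tau_t+Y_t\wedge C_t(X_t)$.

Let $\mathcal F_t$ contain $\tau_t$, $\mathcal X_t$ and everything about earlier subjects, including outcomes that the learner has not yet seen. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, three objects are independent: the pair $(\Lambda_t,C_t(\cdot))$, the learner's coins in round $t$, and $\xi_t$. The set $\mathcal X_t$ and the conditional law of $(\Lambda_t,C_t(\cdot))$ may depend arbitrarily on the past and on $\beta$. The censoring times may depend on $\Lambda_t$.

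Let $x_t^*$ minimize $x^\top\beta$ over $\mathcal X_t$, and put $\Delta_t=(X_t-x_t^*)^\top\beta$. For any target time $\tau_0$,

$$\mathrm{Regret}(T):=\mathbb E\sum_{t=1}^T\{S_t(\tau_0\mid x_t^*)-S_t(\tau_0\mid X_t)\}\le\frac1e\,\mathbb E\sum_{t=1}^T\Delta_t,$$

because $ye^{-y}\le1/e$. Integrating over $\tau_0$ gives the corresponding bound for restricted mean survival time.

**Assumption 1.** The learner knows $T$, a follow-up time $\bar s$, a compact convex set $\Theta\ni\beta$, and constants $B,\Gamma\ge1$, $\rho\ge0$, $p\in(0,1]$, $D\in\mathbb N$. There is an *unknown* continuous nondecreasing function $\Lambda_0$ with $\Lambda_0(0)=0$ such that the following hold almost surely for all $t$, $s\le\bar s$, $x,x'\in\mathcal X_t$ and $\theta\in\Theta$.

a. (Boundedness) $\|x\|_2\le1$, $\|\theta\|_2\le B\sqrt d$ and $|x^\top\theta|\le B$.

b. (Heterogeneity) $\mathbb E_t\Lambda_t(s\wedge C_t(x))\ge\Lambda_0(s)/\Gamma$ and $\mathbb E_t\Lambda_t(s)^2\le\Gamma^2\Lambda_0(s)^2$.

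c. (Dropout) $\mathbb E_t|\Lambda_t(s\wedge C_t(x))-\Lambda_t(s\wedge C_t(x'))|\le\rho\Lambda_0(s)^2$.

d. (Events and delay) $\Lambda_0(\bar s)\ge p$ and $\tau_{t+D}\ge\tau_t+\bar s$.

Part b allows gamma or log-normal frailty, multiplied by an arbitrary bounded prognostic or seasonal log-effect that varies over follow-up. It requires no smoothness in $t$ or in the covariates.

Part c holds with $\rho=0$ whenever treatment does not affect censoring, however informative the censoring is. It also holds if $d\Lambda_t\le\Gamma\,d\Lambda_0$ and, given $\Lambda_t$, treatment-related dropout has hazard at most $(\rho/\Gamma)\,d\Lambda_0$.

The next two results are proved in Appendix E.

**Proposition 1** (Failure of the partial likelihood). *There is an instance with $d=K=2$, i.i.d. contexts, fixed censoring, $D=1$, and $\Lambda_t(s)=W_ts$ for i.i.d. $W_t$ uniform on $\{1/2,1,2\}$, on which the following partial-likelihood algorithms have regret $\Omega(T)$: EG with exploration probability tending to zero, UCB with multiplier $o(\sqrt t)$, and TS with a Gaussian prior.*

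**Proposition 2** (No root-$T$ estimation). *Let $\mathcal X_t=\{0,1\}$ and $C_t\equiv1/4$. Let the $\Lambda_t$ be i.i.d. with hazard rates in $[1/4,4]$. There is $c>0$ such that, for every adaptive design and estimator, some such instance with $|\beta|\le1$ has $\mathbb P(|\hat\beta-\beta|\ge cT^{-1/3})\ge1/4$.*

## 4 Online Survival Bandits

The algorithm uses the constants

$$\kappa=\Gamma e^B,\qquad \ell=\log(3T),\qquad \eta=20e^{2B},\qquad \alpha^2=20\eta^2B^2d\ell,$$

$$w=\min\Big\{p,\Big(\frac d{\rho^2T}\Big)^{1/3}\Big\},\qquad q_0=\frac w{64\kappa^6},\qquad \epsilon=\alpha^2\sqrt{\frac{\ell}{q_0T}}.$$

We assume $wT\ge d$, since otherwise $d\sqrt{T/w}\ge T$ and our regret bound is trivial. Then $\rho^2w^3T\le d$ and $\rho w\le1$. Write $\mu(u)=1/(1+e^{-u})$.

### 4.1 Estimation from Early Events

Let $q_t(x,s)$ be the probability, given $\mathcal F_t$, that subject $t$ has an observed event by survival time $s$ under action $x$.

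**Lemma 1.** *Let $s\le\bar s$ and $v=\Lambda_0(s)\in(0,\kappa^{-3}]$. Then $v/(2\kappa)\le q_t(x,s)\le\kappa v$, and*

$$\log\frac{q_t(x,s)}{q_t(x',s)}=(1-\omega)(x-x')^\top\beta+\nu,\qquad 0\le\omega\le\kappa^3v,\qquad|\nu|\le2\kappa^2\rho v. \tag{1}$$

Frailty thus causes a multiplicative bias, and treatment-dependent dropout causes an additive one.

For $\vartheta\in(0,1/2]$, say that $s\le\bar s$ has *level* $\vartheta$ if

$$w\vartheta/(16\kappa^5)\le\Lambda_0(s)\le w\vartheta/\kappa^3.$$

At such a time, Lemma 1 gives

$$2\vartheta q_0\le q_t(x,s)\le w/2,\qquad \omega\le\vartheta,\qquad|\nu|\le\rho w. \tag{2}$$

**Pilot.** Treat the first $n_0+D$ subjects arbitrarily, where $n_0=\lceil32\kappa^4\alpha\ell/w\rceil$. Let $s(\vartheta)$ be the first survival time by which the first $n_0$ subjects have had at least $n_0w\vartheta/(4\kappa^4)$ observed events, capped at $\bar s$. Put $s_{\rm long}=s(1/2)$ and $s_{\rm short}=s(1/(2\alpha))$.

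**Lemma 2.** *With probability at least $1-2/T$, the times $s_{\rm long}$ and $s_{\rm short}$ have levels $1/2$ and $1/(2\alpha)$.*

**Blocks.** Cut the remaining rounds into blocks of $D$ rounds. Run two copies of the procedure below, on alternate blocks. By Assumption 1.d, each copy has complete follow-up to $\bar s$ on one block before its next block starts.

A copy starts from any $\hat\beta_1\in\Theta$ and $V_1=2\eta^2I_d$. It holds $(\hat\beta_k,V_k)$ fixed during its $k$th block.

**Comparisons.** A *comparison* on subject $t$ specifies a pair $(x,x')$ and a cutoff $s$, and assigns $x$ or $x'$ by a fair coin. Record

$$z_t=x-x',\qquad A_t=\mathbf 1\{X_t=x\},\qquad N_t=\mathbf 1\{Y_t\le s\wedge C_t(X_t)\}.$$

If no comparison is made, set $N_t=0$ and $z_t=0$. A comparison is *admissible* if its cutoff has a level $\vartheta$ with

$$\vartheta\,|z_t^\top\hat\beta_k|\le\|z_t\|_{V_k^{-1}}. \tag{3}$$

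In words, the predicted frailty bias must not exceed the current standard error.

**Update.** Call subject $t$ *live* if $\sum_iN_i\|z_i\|^2_{V_k^{-1}}<2/\eta^2$, where $i$ ranges over earlier subjects of the same block. Let $\mathcal U_k$ be the set of live subjects in block $k$ with $N_t=1$. After follow-up, compute

$$V_{k+1}=V_k+\sum_{t\in\mathcal U_k}z_tz_t^\top,\qquad G_k=\sum_{t\in\mathcal U_k}\{\mu(z_t^\top\hat\beta_k)-A_t\}z_t.$$

Let $\hat\beta_{k+1}$ be the $V_{k+1}$-norm projection of $\hat\beta_k-\eta V_{k+1}^{-1}G_k$ onto $\Theta$.

### 4.2 Online Learning with Exploration

Fix a round, and write $(\hat\beta,V)$ for the state of the active copy. Let $\hat x$ minimize $x^\top\hat\beta$ over $\mathcal X_t$, and put

$$h(x)=\epsilon+(x-\hat x)^\top\hat\beta.$$

Sort the actions into bins by the integer part of $\log_{1+1/\alpha}(h(x)/\epsilon)$. In each nonempty bin choose a representative with the smallest $h$. Let $r(x)$ be the representative of the bin containing $x$.

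There are two kinds of pairs:

- *near pairs* $(x,r(x))$, which use the cutoff $s_{\rm long}$;
- *far pairs* $(r,\hat x)$, one for each representative $r$, which use $s_{\rm short}$.

For a pair $(x,x')$ write $z=x-x'$ and $h=h(x)$. Call the pair *open* if $2\alpha\|z\|_{V^{-1}}\ge h$.

Compute a distribution $\pi$ on the open near pairs such that every open near pair satisfies

$$(z^\top\delta)^2/h\le2d\;\mathbb E_\pi[(z^\top\delta)^2/h]\qquad\text{for all }\delta\in\mathbb R^d. \tag{4}$$

This is a 2-approximate G-optimal design for the vectors $z/\sqrt h$. It exists and is computable in polynomial time (Kiefer and Wolfowitz, 1960; Khachiyan, 1996).

**Action rule.** With probability $1/2$ draw a pair from $\pi$. Otherwise draw an open far pair uniformly. Make the drawn comparison with probability $\epsilon/h$. If no comparison is made, or there is no pair of the required kind, play $\hat x$.

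When the pilot succeeds, all comparisons are admissible. A near pair has $|z^\top\hat\beta|\le h/\alpha$ and level $1/2$. A far pair has $|z^\top\hat\beta|\le h$ and level $1/(2\alpha)$. For an open pair of either kind, $\vartheta|z^\top\hat\beta|\le h/(2\alpha)\le\|z\|_{V^{-1}}$.

**Remark** (Computational complexity). Each round takes time polynomial in $K$ and $d$. Each block requires one projection onto $\Theta$. No risk set is maintained and no likelihood is refitted.

## 5 Theory

For one copy, write $\delta_k=\hat\beta_k-\beta$ and $Q_k=\sum_{t\in\mathcal U_k}(z_t^\top\delta_k)^2$.

**Theorem 1** (Confidence Ellipsoid). *Suppose Assumption 1 holds and comparisons are chosen by any adaptive rule that makes them admissible. With probability at least $1-1/T$, simultaneously for all $k$,*

$$\|\hat\beta_k-\beta\|_{V_k}^2+\sum_{j<k}Q_j\le\alpha^2. \tag{5}$$

This is consistent with Proposition 2. Rule (3) slows the growth of $V_k$ for contrasts with a large predicted effect, and those contrasts need little precision for decision making.

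**Theorem 2** (Regret Bound). *Under Assumption 1, the algorithm of Section 4 satisfies, for an absolute constant $C$,*

$$\mathbb E\sum_{t=1}^T\Delta_t\le C\,\Gamma^3B^2e^{7B}\Big[\big(d\sqrt{T/p}+\rho^{1/3}d^{5/6}T^{2/3}\big)\ell^{3/2}+dD\ell\Big].$$

*The same bound holds for $\mathrm{Regret}(T)$ at every $\tau_0$.*

**Theorem 3** (Lower Bound). *Let $d,D,T\ge1$, $p\in(0,1]$ and $\rho\in[0,1]$. For every algorithm, of any running time, there is an instance satisfying Assumption 1 with $B=1$, $\Gamma=2$, $K\le2^d$ and $\Theta$ a ball or a cube, such that at $\tau_0=1$,*

$$\mathrm{Regret}(T)\ge c\min\big\{T,\ d\sqrt{T/p}+\rho^{1/3}d^{5/6}T^{2/3}+dD\big\}.$$

*Here $c>0$ is an absolute constant.*

**Remark.** For fixed $B$ and $\Gamma$, the two theorems determine the minimax regret up to a factor $\log^{3/2}(3T)$. The transition from $\sqrt T$ to $T^{2/3}$ occurs at $\rho\asymp\sqrt{d/(p^3T)}$. The upper bound does not depend on $K$. The first two terms of the lower bound use $2^d$ actions, as in the usual hypercube constructions for linear bandits (see Dani et al., 2008).

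## 6 Summary and Future Work

Optimal learning of treatment rules does not require a shared baseline hazard, uninformative censoring or root-$T$ estimation of $\beta$. The only change to the $\sqrt T$ rate comes from an effect of treatment on dropout, and we have determined its size.

Several questions remain. We have not found the sharp dependence on $K$ for small action sets, which is delicate even for linear rewards (Jin, 2026). The algorithm needs upper bounds on $\Gamma$ and $\rho$, and the dependence on $\Gamma$ and $B$ is not optimized. If the baseline is known to be shared and censoring is independent, our lower bound for the dropout term does not apply.

## 7 Impact Statement

This work is theoretical and reports no experiments. Its constants are conservative, so clinical use would require calibration and empirical validation.

# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $|u|\le B$, put $y=\Lambda_t(s\wedge C_t(x))e^u$ and $F_x(u)=\mathbb E_t(1-e^{-y})$. Then $q_t(x,s)=F_x(x^\top\beta)$.

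Assumption 1.b gives $v/\kappa\le\mathbb E_ty\le\kappa v$ and $\mathbb E_ty^2\le\kappa^2v^2$. Since $y-y^2/2\le1-e^{-y}\le y$ and $\kappa^3v\le1$,

$$v/(2\kappa)\le F_x(u)\le\kappa v.$$

Next, $F_x-F_x'=\mathbb E_t(1-e^{-y}-ye^{-y})\in[0,\kappa^2v^2/2]$. Hence $(\log F_x)'\in[1-\kappa^3v,1]$. By the mean value theorem,

$$\log F_x(x^\top\beta)-\log F_x(x'^\top\beta)=(1-\omega)(x-x')^\top\beta,\qquad 0\le\omega\le\kappa^3v.$$

Finally, Assumption 1.c gives $|F_x(u)-F_{x'}(u)|\le e^B\rho v^2$. Both terms are at least $v/(2\kappa)$, so their logarithms differ by at most $2\kappa^2\rho v$. Taking $u=x'^\top\beta$ proves (1). ∎

**Proof of Lemma 2.** Fix one of the two levels $\vartheta$. Put $v_+=w\vartheta/\kappa^3$ and $v_-=v_+/(16\kappa^2)$. By continuity there are times $s_\pm\le\bar s$ with $\Lambda_0(s_\pm)=v_\pm$. The count threshold is $m=n_0v_+/(4\kappa)\ge4\ell$.

By Lemma 1, each pilot subject has conditional event probability at least $2m/n_0$ at $s_+$, and at most $m/(4n_0)$ at $s_-$. Chernoff bounds apply to indicators with these conditional bounds. The count at $s_+$ is below $m$ with probability at most $e^{-m/4}$. The count at $s_-$ is at least $m$ with probability at most $(e/4)^m\le e^{-m/4}$.

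Outside these events $s(\vartheta)\in(s_-,s_+]$, so it has level $\vartheta$. For the two levels together, the failure probability is at most $4e^{-\ell}\le2/T$. ∎

## B Proof of Theorem 1

Define

$$P_k=\sum_{t\in\mathcal U_k}\|z_t\|^2_{V_k^{-1}},\qquad\Psi_n=\log\frac{\det V_{n+1}}{\det V_1}.$$

Since $\|z_t\|_2\le2$, the trace bound gives $\Psi_n\le d\ell$, and each summand of $P_k$ is at most $2/\eta^2$. The definition of live subjects then gives $P_k\le4/\eta^2\le1$. Also $\det V_{k+1}/\det V_k\ge1+P_k$. Therefore

$$\sum_{k\le n}P_k\le2\Psi_n\le2d\ell. \tag{6}$$

**Step 1. Decompose the residual.** Whether $t$ is live is determined by $\mathcal F_t$. Condition on $\mathcal F_t$, the chosen pair and cutoff, and $N_t=1$. By Bayes' rule and (1), $A_t$ is then Bernoulli with mean $\mu((1-\omega)z_t^\top\beta+\nu)$.

We have

$$z_t^\top\hat\beta_k-(1-\omega)z_t^\top\beta=(1-\omega)z_t^\top\delta_k+\omega z_t^\top\hat\beta_k.$$

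Moreover $\mu'\le1/4$ everywhere, and $\mu'\ge e^{-2B}/4$ on $[-2B,2B]$. Apply the mean value theorem to this difference, and separately to the shift $\nu$. With (2) and (3), we obtain

$$\mu(z_t^\top\hat\beta_k)-A_t=a_tz_t^\top\delta_k+b_t+\zeta_t,$$

where

$$e^{-2B}/8\le a_t\le1/4,\qquad4|b_t|\le\|z_t\|_{V_k^{-1}}+\rho w,$$

and $\zeta_t$ is conditionally centered in an interval of length one.

Write $G_k=\bar G_k+M_k$ with $M_k=\sum_{t\in\mathcal U_k}\zeta_tz_t$. Put

$$R_k=\sum_{t\in\mathcal U_k}16b_t^2\le2P_k+2\rho^2w^2|\mathcal U_k|.$$

**Step 2. One update.** Projection onto $\Theta$ does not increase the $V_{k+1}$-distance to $\beta$. Hence

$$\|\delta_{k+1}\|^2_{V_{k+1}}\le\|\delta_k\|_{V_k}^2+Q_k-2\eta G_k^\top\delta_k+2\eta^2\|\bar G_k\|^2_{V_k^{-1}}+2\eta^2\|M_k\|^2_{V_{k+1}^{-1}}.$$

By Cauchy–Schwarz and the choice of $\eta$,

$$-2\eta\bar G_k^\top\delta_k\le-5Q_k+\tfrac\eta2\sqrt{Q_kR_k}\le-4Q_k+\tfrac{\eta^2}{16}R_k.$$

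Similarly, $\|\bar G_k\|_{V_k^{-1}}\le\frac14\sqrt{P_k}(\sqrt{Q_k}+\sqrt{R_k})$. Since $P_k\le4/\eta^2$, this gives $2\eta^2\|\bar G_k\|^2_{V_k^{-1}}\le Q_k+R_k$. Combining the bounds,

$$\|\delta_{k+1}\|^2_{V_{k+1}}\le\|\delta_k\|^2_{V_k}-2Q_k+\tfrac{\eta^2}8R_k-2\eta M_k^\top\delta_k+2\eta^2\|M_k\|^2_{V_{k+1}^{-1}}. \tag{7}$$

**Step 3. Control the noise.** Apply Hoeffding's lemma to the subjects of block $k$ in order of entry. For any vector $\phi$ fixed at the start of the block,

$$\exp\{\phi^\top M_k-\tfrac12\phi^\top(V_{k+1}-V_k)\phi\} \tag{8}$$

has conditional mean at most one. We use three nonnegative supermartingales. By Ville's inequality, each of the resulting bounds holds for all $n$ with probability at least $1-e^{-\ell}$.

First, take $\phi=-\delta_k/\eta$ and multiply (8) over blocks. This gives

$$-2\eta\sum_{k\le n}M_k^\top\delta_k\le\sum_{k\le n}Q_k+2\eta^2\ell.$$

Second, average (8) over $\phi\sim N(0,V_k^{-1})$. The average equals

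$$(\det V_k/\det V_{k+1})^{1/2}\exp\{\tfrac12\|M_k\|^2_{V_{k+1}^{-1}}\}.$$

Multiplying over blocks gives

$$\sum_{k\le n}\|M_k\|^2_{V_{k+1}^{-1}}\le\Psi_n+2\ell.$$

Third, (2) implies $\mathbb E_te^{N_t-w}\le1$. Hence $\sum_{k\le n}|\mathcal U_k|\le wT+\ell$. Using (6), $\rho^2w^3T\le d$ and $\rho w\le1$, we get

$$\sum_{k\le n}R_k\le4\Psi_n+2d+2\ell.$$

**Step 4. Summary.** Initially $\|\delta_1\|^2_{V_1}\le8\eta^2B^2d$. Sum (7) and insert the three bounds. With probability at least $1-3e^{-\ell}=1-1/T$, for all $n$,

$$\|\delta_{n+1}\|^2_{V_{n+1}}+\sum_{k\le n}Q_k\le\eta^2\big(8B^2d+\tfrac52\Psi_n+\tfrac d4+\tfrac{25}4\ell\big)\le\alpha^2.\qquad∎$$

## C Proof of Theorem 2

Call round $t$ *good* if the pilot succeeded and (5) holds for the current state of the active copy. This event belongs to $\mathcal F_t$. By Lemma 2 and Theorem 1, its complement has probability at most $3/T$.

In Steps 1 and 2, fix a good round. Write $\delta=\hat\beta-\beta$ and $\mathcal I_t=\mathbb E_t[N_t(z_t^\top\delta)^2]$.

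**Step 1. Bound the error of every action.** We have $h(x)\in[\epsilon,\epsilon+2B]$ and $2B/\epsilon\le\sqrt T$. The number of nonempty bins is therefore at most $J=1+2\alpha\ell$.

By (2), a near comparison yields an event with probability at least $q_0$. A far comparison does so with probability at least $q_0/\alpha$. The action rule therefore gives

$$\mathcal I_t\ge\frac{q_0\epsilon}2\,\mathbb E_\pi\frac{(z^\top\delta)^2}h+\frac{q_0\epsilon}{2\alpha J}\sum_{\text{open far pairs}}\frac{(z^\top\delta)^2}h,$$

where the first term is omitted if no near pair is open.

Use $|z^\top\delta|\le h/2+(z^\top\delta)^2/(2h)$, together with (4) for near pairs. Every open pair satisfies

$$|z^\top\delta|\le\frac h2+\frac{\mathcal I_t}{q_0\epsilon}\times\begin{cases}2d&\text{if it is near,}\\ \alpha J&\text{if it is far.}\end{cases}$$

A pair that is not open satisfies $|z^\top\delta|\le\alpha\|z\|_{V^{-1}}\le h/2$, by (5).

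Now write $x-\hat x=(x-r(x))+(r(x)-\hat x)$ and use $h(r(x))\le h(x)$. For every $x\in\mathcal X_t$,

$$|(x-\hat x)^\top\delta|\le h(x)+U_t,\qquad U_t:=\frac{4\alpha^2\ell\,\mathcal I_t}{q_0\epsilon}, \tag{9}$$

because $2d+\alpha J\le4\alpha^2\ell$.

**Step 2. Bound the regret of one round.** Applying (9) to $x_t^*$ gives

$$(\hat x-x_t^*)^\top\beta=\epsilon-h(x_t^*)+(x_t^*-\hat x)^\top\delta\le\epsilon+U_t.$$

If a comparison $(x,x')$ is made, then $h(X_t)\le h(x)$. So (9) gives $(X_t-\hat x)^\top\beta\le2h(x)+U_t$. A drawn pair is used with probability $\epsilon/h(x)$, and otherwise $X_t=\hat x$. Hence $\mathbb E_t(X_t-\hat x)^\top\beta\le2\epsilon+U_t$, and

$$\mathbb E_t\Delta_t\le3\epsilon+2U_t. \tag{10}$$

**Step 3. Sum over good live rounds.** Let $k$ be the last good block of one copy. Then $\sum_{j<k}Q_j\le\alpha^2$ by (5), and $Q_k\le\|\delta_k\|_{V_k}^2P_k\le\alpha^2$.

Thus the sum of $N_t(z_t^\top\delta)^2$ over the good live rounds of both copies is always at most $4\alpha^2$. Being good and live is $\mathcal F_t$-measurable, so the sum of $\mathcal I_t$ over these rounds has expectation at most $4\alpha^2$. By (10), their expected contribution to $\sum_t\Delta_t$ is at most

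$$3\epsilon T+\frac{32\alpha^4\ell}{q_0\epsilon}=35\alpha^2\sqrt{\ell T/q_0}.$$

**Step 4. Summary.** Every other round costs at most $2B$.

- Rounds after the pilot that are not good contribute at most $6B$ in expectation.
- A block containing a non-live subject has $P_k\ge2/\eta^2$. By (6), each copy has at most $\eta^2d\ell$ such blocks. Together they contribute at most $4B\eta^2dD\ell$.
- The pilot contributes at most $2B(\min\{T,n_0\}+D)\le2B(\sqrt{Tn_0}+D)$. The first of these terms is at most a constant times $\alpha^2\sqrt{\ell T/q_0}$.

Finally, $\alpha^2\sqrt{\ell T/q_0}$ is an absolute constant times $\Gamma^3B^2e^{7B}\ell^{3/2}d\sqrt{T/w}$, and

$$d\sqrt{T/w}=\max\{d\sqrt{T/p},\ \rho^{1/3}d^{5/6}T^{2/3}\}.\qquad∎$$

## D Proof of Theorem 3

We use two constructions. Both have $\Lambda_0(s)=s$, administrative censoring at $\bar s=p$, and $\Lambda_t(1)\in\{1,2\}$. Since $|x^\top\beta|\le1$, the survival regret at time 1 is at least an absolute constant times $\mathbb E\sum_t\Delta_t$. Below, $C$ and all implied constants are absolute.

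**Step 1. The delay term.** Let $\Theta=[-1,1]^d$ and $\Lambda_t(s)=s$, and draw $\beta$ uniformly from $\{\pm1\}^d$. Subjects arrive in simultaneous cohorts of size $D$, spaced $p$ apart. Cohort $i\le d$ is offered the two coordinate vectors $\pm e_i$.

Nothing is known about $\beta_i$ when this cohort is treated, so each member has $\mathbb E\Delta_t=1$. This gives the lower bound $\min\{T,dD\}$ and settles the case $T<d$. From now on let $T\ge d$.

**Step 2. A reference prediction.** Let $\Theta$ be the unit ball and $\mathcal X_t=\{\pm d^{-1/2}\}^d$. Let $\beta\in\{\pm\gamma\}^d$, with $\gamma\le d^{-1/2}$ chosen below. Subjects arrive $p$ apart. Set $\Lambda_t(s)=W_ts$ for i.i.d. $W_t$ uniform on $\{1,2\}$.

The adversary will use dropout to make each action resemble a prediction that the learner could have made anyway. After round $t$ it draws $o_t\sim N(X_t^\top\beta,\sigma^2)$, where $\sigma^2=16T\gamma^2/d$. Starting from $m_1=0$, it lets $m_{t+1}$ be the Euclidean projection onto $\Theta$ of

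$$m_t+\tfrac dT(o_t-X_t^\top m_t)X_t.$$

Put $y_t=X_t^\top(\beta-m_t)$. Since $d/T\le1$ and $\|X_t\|_2=1$,

$$\mathbb E\|\beta-m_{t+1}\|_2^2\le\mathbb E\|\beta-m_t\|_2^2-\tfrac dT\mathbb Ey_t^2+\tfrac{d^2}{T^2}\sigma^2.$$

Summing gives $\sum_t\mathbb Ey_t^2\le17T\gamma^2$. Hence

$$\sum_t\mathbb E|y_t|\le5T\gamma. \tag{11}$$

We reveal $o_t$ to the learner. This can only help it, and it makes $m_t$ a function of the observed history.

**Step 3. The dropout mechanism.** Fix an action $x$. Put $u=x^\top\beta$, $\hat u=x^\top m_t$ and $y=u-\hat u$. For a small absolute constant $c_0>0$ and $s\in[0,1]$, define

$$f(y,s)=\operatorname{sign}(y)(|y|-c_0\rho s)^+,$$

$$\pi_0(s)=\mu\big(-se^{\hat u+f(y,1)}\big),\qquad\pi(s)=(1+\pi_0(s))e^{f(y,s)-y}-1.$$

Then $\pi(0)=1/2$. The exponent $\hat u+f(y,1)$ lies between $\hat u$ and $u$, and is within $c_0\rho$ of $u$. In particular $\pi_0(s)\in[\mu(-e),1/2]$.

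Both $f(y,s)-y$ and its $s$-derivative are bounded in absolute value by $c_0\rho$. Thus $|\pi-\pi_0|+|\pi'-\pi_0'|\le Cc_0\rho$ almost everywhere. For small $c_0$, it follows that $\pi$ stays in a fixed compact subinterval of $(0,1)$, and that

$$g(s):=-e^u-(\operatorname{logit}\pi)'(s)\quad\text{satisfies}\quad|g|\le\rho/4.$$

Under action $x$, give subjects with $W_t=1$ the dropout hazard $\rho/4-\pi g$. Give those with $W_t=2$ the dropout hazard $\rho/4+(1-\pi)g$. Both hazards lie in $[0,\rho/2]$.

Assumption 1.b holds with $\Gamma=2$, because $e^{-1/2}\ge1/2$. For $s\le p$ we have $\mathbb E_t(s-C_t(x))^+\le\rho s^2/4$. Since $W_t\le2$, Assumption 1.c follows.

Among subjects at risk at time $s$, the log odds of $W_t=2$ equal $-e^us-\int_0^sg=\operatorname{logit}\pi(s)$. The observed dropout hazard is therefore exactly $\rho/4$. The observed event hazard is

$$\lambda_y(s)=e^u(1+\pi(s))=e^{\hat u+f(y,s)}(1+\pi_0(s)).$$

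For fixed $\hat u$, the function $\log\lambda_y(s)$ is bounded and $C$-Lipschitz in $y$. It does not depend on $y$ in the range $|y|\le c_0\rho s$. Hence the laws of the observed time and cause, for two values $y$ and $y'$, satisfy

$$\mathrm{KL}\le\int_0^p\Big(\lambda_y\log\frac{\lambda_y}{\lambda_{y'}}-\lambda_y+\lambda_{y'}\Big)ds\le C(y-y')^2\min\Big\{p,\frac{|y|\vee|y'|}\rho\Big\}. \tag{12}$$

When $\rho=0$, the minimum is read as $p$.

**Step 4. Summary.** Flip one coordinate of $\beta$. For a fixed observed history, this changes $y_t$ by $2\gamma/\sqrt d$ in absolute value. The Gaussian observations contribute $1/8$ to the total KL divergence. By the chain rule, (11) and (12), the total is at most

$$\frac18+C\,\frac{T\gamma^2}d\min\{p,\gamma/\rho\}.$$

For a small absolute constant $c_1$, choose

$$\gamma=c_1\min\Big\{d^{-1/2},\ \max\big\{(d/(pT))^{1/2},(\rho d/T)^{1/3}\big\}\Big\}.$$

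The divergence is then at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Draw $\beta$ uniformly from $\{\pm\gamma\}^d$. Each coordinate of each $X_t$ has the wrong sign with probability at least $1/4$, and each wrong sign adds $2\gamma/\sqrt d$ to $\Delta_t$. Therefore

$$\mathbb E\sum_t\Delta_t\ge\tfrac12T\gamma\sqrt d=\tfrac{c_1}2\min\big\{T,\max\{d\sqrt{T/p},\ \rho^{1/3}d^{5/6}T^{2/3}\}\big\}.$$

Taking the larger of this bound and the one in Step 1 proves the theorem. ∎

## E Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

Let $\beta=(1,-1)$. Censor at a small time $c$, and space the entries by $c$. Call a subject *forced* if both actions have the same feature vector, drawn uniformly from $\{0,e_1,e_2\}$. Index these three groups by $j=0,1,2$. Put $\beta_0=\theta_0=0$ and $r_j=e^{\beta_j}$. Group $j$ has survival function $S_j(s)=\mathbb Ee^{-Wr_js}$ and density $f_j$.

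**Step 1. Only forced subjects.** Let $l_t$ be the log partial likelihood and $L_t(\theta)=\{l_t(\theta)-l_t(0)\}/t$. By the Glivenko–Cantelli theorem, $L_t$ converges almost surely and locally uniformly to

$$L(\theta)=\frac13\sum_j\int_0^c\Big\{\theta_j-\log\frac{\sum_iS_ie^{\theta_i}}{\sum_iS_i}\Big\}f_j\,ds.$$

This function is strictly concave and tends to $-\infty$ at infinity. Its maximizer $\theta^*$ satisfies, for $j=0,1,2$,

$$1-S_j(c)=e^{\theta_j^*}\int_0^cS_j\psi\,ds,\qquad\psi=\frac{\sum_if_i}{\sum_iS_ie^{\theta_i^*}}.$$

Uniformly in $\theta^*$, we have $\psi(s)=\psi(0)(1+O(s))$. With $m_k=\mathbb EW^k$, it follows that

$$\log(1-S_j(c))=\log(m_1r_jc)-\frac{m_2r_jc}{2m_1}+O(c^2),\qquad\log\frac{\int_0^c S_j\psi}{\int_0^c\psi}=-\frac{m_1r_jc}2+O(c^2).$$

Subtracting the equation for $j=0$ gives

$$\theta_j^*=\beta_j-\frac{c\operatorname{Var}W}{2m_1}(r_j-1)+O(c^2).$$

Since $r_1+r_2>2$, we have $\theta_1^*+\theta_2^*<0$ for small $c$. Choose $z=\frac12(1+\nu,1)$ with $\nu>0$ small. Then $z^\top\theta^*<0<z^\top\beta$.

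**Step 2. Add decisions.** Now let each subject, independently with probability $\pi$, have the action set $\{0,z\}$ instead. Almost surely, each forced group eventually makes up at least a fixed fraction of every risk set on $[0,c]$.

Whatever actions are taken, the new subjects add $(\pi+o(1))t$ or fewer bounded terms to $l_t(\theta)-l_t(0)$. They change each other term by $O(\pi)$. Hence $\limsup_t\sup|L_t-L|=O(\pi)$ on compact sets.

Fix a closed ball $\mathcal B$ around $\theta^*$ on which $z^\top\theta<0$. For small $\pi$, the values of $L_t$ on a smaller concentric ball eventually exceed those on $\partial\mathcal B$ by a fixed margin. By concavity, they exceed those outside $\mathcal B$ by the same margin.

The maximizer of $l_t$ is therefore eventually in $\mathcal B$, and the posterior mass of $\mathcal B$ tends to one. The information matrix on $\mathcal B$ is at least a constant times $tI_2$, so the UCB bonus vanishes. All three algorithms choose the inferior action $z$ with probability tending to one. This happens on a fraction $\pi$ of the rounds, at a fixed positive cost each. ∎

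### E.2 Proof of Proposition 2

On $[0,1/4]$, let $e^{-\Lambda_t(s)}=1-s\pm a(s)$, with a fair random sign for each subject. Action 0 has survival function $1-s$ for every $a$.

The first instance has $a(s)=s/2$ and $e^\beta=2+\Delta$. Its action 1 has survival function $S_{2+\Delta}$, where

$$S_r(s)=\tfrac12\{(1-s/2)^r+(1-3s/2)^r\}.$$

Put $g=S_{2+\Delta}-S_2$. Then $g(0)=0$ and $|g'|\le C\Delta$.

The second instance has $e^\beta=2$ and

$$a(s)^2=s^2/4+k(s),\qquad k(s)=g(s)\min\{1,s/(M\Delta)\},$$

for a large absolute constant $M$. We have $|k|\le Cs^2/M$ and $|k'|\le2Cs/M$. Hence $a'\in[1/4,3/4]$ almost everywhere. In both instances $e^{-\Lambda_t}$ has slope in $[-7/4,-1/4]$ and values in $[9/16,1]$, so the baseline hazard rate lies in $[1/4,4]$.

In the second instance, action 1 has survival function $(1-s)^2+a^2=S_2+k$. This equals $S_{2+\Delta}$ for $s\ge M\Delta$. Take $\Delta$ small enough that $M\Delta\le1/4$. The two observed laws then differ only on $[0,M\Delta]$, where their densities are bounded below and differ by $O(\Delta)$. One subject therefore contributes $O(\Delta^3)$ to the KL divergence, under either action.

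With $\Delta=c'T^{-1/3}$ and $c'$ small, the total variation distance is at most $1/2$ under any adaptive design. The two values of $\beta$ differ by at least $\Delta/3$. Le Cam's two-point argument completes the proof. ∎
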